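# Sharp Error Rate Bounds for Crowdsourcing with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced labels are noisy, so each item is usually shown to several workers whose answers are then combined. Li and Yu (2014) proved that, under the Dawid–Skene model with $L$ classes, a decomposable aggregation rule with normalized margin $t$ has mean error rate at most $(L-1)e^{-t^2/2}$. In this paper we find the correct dependence on $L$. The factor $L-1$ can be replaced by $\sqrt{L-1}$ for every such rule, and by $4$ for weighted majority voting. The largest possible mean error rate is, up to a universal constant factor, $\bar\Phi(t-z^2/(4t))$, where $\bar\Phi$ is the normal tail and $\bar\Phi(z)=1/L$. We also determine the margin needed for an error rate below $\epsilon$ with high probability, up to a term that vanishes with $\epsilon$ uniformly in $L$. Finally, we give two-sided bounds for an individual crowd. They yield the Bayes error exponent in a many-class regime where pairwise Chernoff information does not.

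## 1. Introduction

Many labeling tasks offer a long list of possible answers, such as naming a species or placing a product in a catalogue. When such a task is crowdsourced, the true class must outscore all of its rivals at once. A task owner therefore needs to know how the error rate of the aggregated labels depends on the number of classes $L$.

The standard model for this question is due to Dawid and Skene (1979). Under it, Li and Yu (2014) studied all rules that add up scores over workers. They bounded the mean error rate by $(L-1)e^{-t^2/2}$, where $t$ is the normalized expected lead of the true class. Their main theorem deduces that the error rate is at most $\epsilon$ with high probability once $t$ exceeds $\sqrt{2\ln((L-1)/\epsilon)}$. The factor $L-1$ comes from adding the chances of losing to each rival.

Later work has sharpened the comparison between two classes. Berend and Kontorovich (2015) and Kontorovich and Avital (2025) bounded the error of the optimal binary rule. Zhou and Li (2018) found that error up to constants under regularity conditions. Gao, Lu and Zhou (2016) showed that the optimal multi-class exponent is the smallest pairwise Chernoff information. They assume, among other conditions, that $\ln L$ is negligible compared with this exponent.

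Less is known when the rivals matter collectively. Aeeneh, Zlatanov and Yu (2023) analyzed unweighted majority voting by Poisson approximation. For identically distributed unweighted votes, Huang et al. (2025) gave a sample size bound free of $L$, and Feng et al. (2026) reduced the number of rivals by merging rare answers. Papageorgiou et al. (2026) avoided the union bound in a model whose rival scores are conditionally independent. These results do not cover general rules and workers.

This paper makes the following contributions.

1. We strengthen the upper bounds of Li and Yu, in probability and in expectation, for every $L\ge3$ and with no extra assumption (Theorems 1 and 2). For weighted majority voting, $L$ disappears.
2. We determine the worst-case mean error rate up to a universal constant, for all $L$ and $t$ (Theorem 3).
3. We bound the error of an individual crowd from both sides (Theorem 4). This gives exact Bayes exponents in cases where $\ln L$ is comparable to the exponent (Section 4.2).

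Several ideas are borrowed. Splitting the error event at a threshold, and raising a union bound to a fractional power, come from coding theory (Fano, 1961; Gallager, 1965). For $L=2$, the upper bound in Theorem 3 is the known "missing factor" in Hoeffding's inequality (Talagrand, 1995; Pinelis, 2006). We extend its proof by tilting to two dimensions. The Fourier argument follows Esseen (1968), with a test function of the kind used by Cohn and Elkies (2003).

## 2. Background and formulation

There are $M$ workers, $N$ items and $L\ge2$ classes. Item $j$ has true label $y_j\in[L]$, and the true labels are drawn independently from a prior. Worker $i$ reports $Z_{ij}\in\{0,1,\dots,L\}$, where $0$ means no answer. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.1 Worker models

In the *general Dawid–Skene model*, the answers are independent given the true labels, and
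$$P(Z_{ij}=h\mid y_j=k)=q_{ij}\,p^{(i)}_{kh},\qquad h\in[L].$$
Here $q_{ij}$ is the assignment probability and $p^{(i)}$ is the confusion matrix of worker $i$. In the *homogeneous model*, $p^{(i)}_{kk}=w_i$, and $p^{(i)}_{kh}=\bar w_i:=(1-w_i)/(L-1)$ for $h\ne k$.

### 2.2 Decomposable and sparse rules

A *decomposable rule* predicts a class $\hat y_j$ that maximizes the score
$$s_l=a_l+\sum_{i=1}^M f_i(l,Z_{ij}).$$
The shifts $a_l$ and the functions $f_i$ are fixed, and $f_i(l,0)$ does not depend on $l$. Ties are broken in any way, separately for each item. Put
$$r_i=\max_{k,l,h}|f_i(k,h)-f_i(l,h)|.$$

Subtracting from $f_i(\cdot,h)$ a number that depends only on $(i,h)$ does not change the rule. For an integer $1\le\kappa\le L-1$, we call the rule *$\kappa$-sparse* if, after such subtractions:

- each $f_i$ takes all its values in $[0,r_i]$ or all its values in $[-r_i,0]$;
- for each $(i,h)$, at most $\kappa$ of the numbers $f_i(l,h)$ are nonzero.

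We use this form of the scores unless stated otherwise. **Every decomposable rule is $(L-1)$-sparse**, as one sees by subtracting $\min_l f_i(l,h)$. Weighted majority voting, $f_i(l,h)=\nu_i\mathbf 1\{l=h\}$ with $\nu_i\in\mathbb R$, is $1$-sparse.

### 2.3 Error rate

The error rate is $\mathrm{ER}=N^{-1}\sum_j\mathbf 1\{\hat y_j\ne y_j\}$, and the mean error rate is $E[\mathrm{ER}]$.

Section 3 states the general bounds, and Section 4 applies them to two common rules. The longer proofs are in the appendices.

## 3. Error rate bounds

Throughout this section the model is the general Dawid–Skene model and the rule is $\kappa$-sparse. Taking $\kappa=L-1$ gives the full setting of Li and Yu.

### 3.1 Quantities used in the bounds

Let $\Gamma=(\sum_i r_i^2)^{1/2}>0$ and $b=\max_i r_i$. The *margin*, which Li and Yu call $t_1$, and a variance parameter are
$$t=\min_{j,\;k\ne l}\frac{E[s_k-s_l\mid y_j=k]}{\Gamma},\qquad \bar\sigma^2=\max_j\sum_i \frac{q_{ij}r_i^2}{\Gamma^2}.$$
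Let $\bar\Phi$ be the standard normal tail. Set $K=\min\{L-1,16\kappa\}$, define $z\ge0$ by $\bar\Phi(z)=1/(\kappa+1)$, and put
$$\phi_K(t)=\exp\Big\{-\frac12\Big(t-\frac{\ln K}{2t}\Big)_+^2\Big\},\qquad \Psi_\kappa(t)=\bar\Phi\Big(t-\frac{z^2}{4t}\Big).$$
We write $D(\cdot\|\cdot)$ for the Bernoulli Kullback–Leibler divergence.

The remaining quantities refer to one item $j$, conditionally on $y_j=k$. Let $\sigma^2=\max_{l\in[L]}\operatorname{Var}(s_l)$ and
$$\alpha(x)=\inf_{\theta\ge0}Ee^{\theta(x-s_k)},\qquad \beta_l(x)=\inf_{\theta,\mu\ge0}Ee^{\theta(s_l-s_k)+\mu(s_l-x)},$$
$$U=\inf_{x\in\mathbb R}\Big\{\alpha(x)+\sum_{l\ne k}\beta_l(x)\Big\}.$$
These expectations factor over the workers, so $\alpha$ and $\beta_l$ are explicit convex programs in one and two variables.

### 3.2 Main results

**Theorem 1 (Error rate with high probability).** *For $\epsilon\in(0,1)$ let*
$$t_\epsilon=\sqrt{\tfrac12\ln(1/\epsilon)}+\sqrt{\tfrac12\ln(K/\epsilon)}.$$

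*(1) If $t\ge t_\epsilon$, then $\mathrm{ER}\le\epsilon$ with probability at least $1-e^{-ND(\epsilon\|\phi_K(t))}$.*

*(2) There is a function $\eta$, independent of $L$ and $\kappa$, with $\eta(\epsilon)\to0$ as $\epsilon\to0$ and the following property. For all $L$, $\kappa$ and $\epsilon<1/8$, some model and some $\kappa$-sparse rule have $t\ge t_\epsilon-\eta(\epsilon)$ and $P(\mathrm{ER}>\epsilon)\to1$ as $N\to\infty$.*

**Remark.** Li and Yu require $t\ge2\sqrt{\frac12\ln((L-1)/\epsilon)}$, and they have $(L-1)e^{-t^2/2}$ in place of $\phi_K(t)$. For $L\ge3$, part (1) has a strictly weaker hypothesis and a strictly stronger conclusion. When $\ln L\gg\ln(1/\epsilon)$, the required margin is asymptotically halved even for general rules. If $t\propto\sqrt M$, this means a quarter as many workers.

The first part rests on the following bound in expectation.

**Theorem 2 (Mean error rate).** *If $t>0$, then*
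$$E[\mathrm{ER}]\le\phi_K(t)\le\sqrt K\,e^{-t^2/2}$$
*and*
$$E[\mathrm{ER}]\le\sqrt{L-1}\,\exp\Big\{-\frac{t^2}{2(\bar\sigma^2+bt/(3\Gamma))}\Big\}.$$

**Remark.** The second inequality is useful when few labels are observed. Li and Yu use the variance parameter $\bar\sigma^2$ in their corollaries, with prefactor $L-1$. Their general Bernstein bound allows a smaller variance, and Theorem 4 dominates that version.

Next we find the best possible bound in terms of the margin. Let $W(L,\kappa,t)$ be the supremum of $E[\mathrm{ER}]$ over all $L$-class models and all $\kappa$-sparse rules with margin at least $t$. The crowd size, the assignment and the prior are free.

**Theorem 3 (Worst-case mean error rate).** *For all $L\ge2$, $1\le\kappa\le L-1$ and $t>0$,*
$$\tfrac12\Psi_\kappa(t)\le W(L,\kappa,t)\le C\,\Psi_\kappa(t).$$

**Remark.** For general rules and $t\to\infty$, the worst case has order $L^{1/2}(\ln L)^{-1/4}\bar\Phi(t)$. In particular, the square root in $\sqrt K e^{-t^2/2}$ cannot be replaced by a smaller power.

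A particular crowd can do much better than the worst case. The last theorem addresses this.

**Theorem 4 (Bounds for an individual crowd).** *Condition on $y_j=k$. Then $P(\hat y_j\ne k)\le U$. If $U>0$, then for every $\tau\ge b$,*
$$P\Big(\max_{l\ne k}s_l>s_k-C\tau\Big)\ \ge\ \frac{c\,U}{\kappa\,\Lambda^5},\qquad \Lambda=\ln\frac{4L}{U}+\frac{\sigma^2}{\tau^2}.$$

**Remarks.**

1. Taking $x$ below all values of $s_k$ shows that $U\le\sum_{l\ne k}\inf_{\theta\ge0}Ee^{\theta(s_l-s_k)}$. So $U$ never exceeds the sum of pairwise Chernoff bounds, which underlies the upper bounds of Li and Yu and of Gao, Lu and Zhou.
2. Applied with $a_k$ raised by $C\tau$, the theorem bounds the actual error from below. Li and Yu's lower bounds apply only when no expected lead is positive.
3. Some slack is necessary. If $L=2$, $s_k\equiv\frac12$ and the rival score is Bernoulli$(p)$ with $p$ small, then the error is $p$ while $U=2\sqrt{p(1-p)}$.

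## 4. Applying the bounds to common rules

### 4.1 Weighted majority voting

**Corollary 5.** *Under the general Dawid–Skene model, weighted majority voting with real weights and margin $t>0$ satisfies*
$$E[\mathrm{ER}]\le\min\{4e^{-t^2/2},\ C\bar\Phi(t)\}\qquad\text{for every }L.$$

*Proof.* Take $\kappa=1$ in Theorems 2 and 3. Then $K\le16$ and $z=0$. ∎

**Remark.** The constant $4$ cannot be lowered below $\sqrt e$. Take one worker of weight $1$ who picks a uniformly random wrong class. Add many equally weighted perfect workers whose total weight is just below $1$. The rule always errs, and $t$ can be made arbitrarily close to $1$ by taking $L$ large.

### 4.2 The Maximum A Posteriori rule

Consider the homogeneous model with a uniform prior, $q_{ij}=q_i$ and $0<w_i<1$. The oracle MAP rule is weighted majority voting with $\nu_i=\ln(w_i/\bar w_i)$. Its mean error rate $e_{\rm MAP}$ is the smallest that any rule can achieve. By symmetry, $U$ does not depend on $j$ or $k$.

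**Corollary 6.** *With $\tau=\max\{1,\max_i|\nu_i|\}$,*
$$\frac{e^{-C\tau}\,U}{\ln^5(4L/U)}\le e_{\rm MAP}\le U.$$

For bounded weights, this determines $\ln e_{\rm MAP}$ to within $O(\ln\ln(4L/U))$. The pairwise argument of Gao, Lu and Zhou leaves a gap of order at least $\ln L$.

**Example.** Fix $a>1$ and $n>0$. Let $q_i=1$, $w_i=a/L$, $M=\lfloor nL\ln L\rfloor$ and $L\to\infty$. Write $I_a(\xi)=\xi\ln(\xi/a)-\xi+a$. Suppose that $nI_1(\sqrt a)<1<nI_1(a)$, and let $\xi\in(\sqrt a,a)$ solve $nI_1(\xi)=1$. Then
$$e_{\rm MAP}=L^{-nI_a(\xi)+o(1)}.$$

To see this, note that $U$ is scale invariant, so we may compute it with unit weights. Then
$$\frac{\ln Ee^{\lambda s_l-\theta s_k}}{n\ln L}\to(e^\lambda-1)+a(e^{-\theta}-1).$$
At $x=\xi n\ln L$, the limiting convex programs have unique interior minimizers, given by $e^{-\theta}=\xi/a$ and $e^{\theta+\mu}=\xi$. Hence the infima converge, and both $\alpha(x)$ and $\sum_l\beta_l(x)$ equal $L^{-nI_a(\xi)+o(1)}$. Since $\alpha$ is nondecreasing and each $\beta_l$ is nonincreasing, $U$ lies between the minimum and the sum of these two numbers. Corollary 6 now gives the claim.

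The exponent $nI_a(\xi)$ lies strictly between the union bound value $n(\sqrt a-1)^2-1$ and the pairwise Chernoff value $n(\sqrt a-1)^2$. Exponents of this type are familiar from the Poisson channel (Wyner, 1988).

## 5. Conclusions

We have determined how the number of classes enters the error rate of decomposable rules. At a large fixed margin, the worst case grows roughly as the square root of the number of classes that one answer can affect. For weighted majority voting it stays within a constant factor of the binary worst case.

The universal constants and the power of $\Lambda$ have not been optimized. Rules whose score functions are fitted to the same data, such as EM, are not covered.

## Appendix A. Proofs of Theorems 2 and 1

We fix an item $j$, condition on $y_j=k$, and write $Z_i=Z_{ij}$. Bounds on the conditional error can then be averaged over $j$ and $k$. We discard workers with $r_i=0$ and put $\rho_i=r_i/\Gamma$, so that $\sum_i\rho_i^2=1$.

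A *standard sum* is a sum over $i$ of centered functions of $Z_i$, where the $i$-th term ranges over an interval of length at most $2\rho_i$. The variables
$$X_l=\frac{2(s_l-Es_l)}{\Gamma}\quad(l\ne k),\qquad Y=\frac{2(Es_k-s_k)}{\Gamma}$$
are standard sums. If the margin is at least $t$, then
$$\{\hat y_j\ne k\}\subseteq\Big\{\max_{l\ne k}X_l+Y\ge2t\Big\}.\tag{1}$$
Sparsity gives
$$\sum_l\operatorname{Var}f_i(l,Z_i)\le\kappa r_i^2,\qquad\text{and hence}\qquad\sum_{l\ne k}\operatorname{Var}X_l\le4\kappa.\tag{2}$$

Let $\psi(x)=e^x-1-x$. The ratio $\psi(x)/x^2$ is increasing. We use Hoeffding's lemma, which says that $Ee^\xi\le e^{d^2/8}$ for a centered $\xi$ with range of length $d$. We also use $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$.

### A.1 The largest rival score

**Lemma 7.** *For $\lambda>0$, $E\max_{l\ne k}e^{\lambda X_l}\le Ke^{\lambda^2/2}$.*

*Proof.* Summing Hoeffding's lemma over $l$ gives the bound with $L-1$. It remains to prove it with $16\kappa$.

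First, $\psi(d)\le9(e^{d^2/8}-1)$ for $d\ge0$. Indeed, $\psi(d)$ and $e^{d^2/8}-1$ vanish at $0$ together with their first derivatives. The ratio of their second derivatives is $16e^{d-d^2/8}/(4+d^2)$. Its derivative has the sign of $(2-d)(d^2-2d+8)$, so its maximum is $2e^{3/2}<9$.

Let $\xi_{il}$ be the $i$-th term of $\lambda X_l$. Put $d_i=2\lambda\rho_i$ and $G_i=e^{d_i^2/8}-1$. By Hoeffding's lemma, $Ee^{\xi_{il}}=1+\tau_{il}G_i$ with $\tau_{il}\in[0,1]$. Since $\xi_{il}\le d_i$, (2) gives
$$\sum_l\tau_{il}G_i=\sum_lE\psi(\xi_{il})\le\frac{\psi(d_i)}{d_i^2}\sum_l\operatorname{Var}\xi_{il}\le\kappa\psi(d_i)\le9\kappa G_i.$$
Therefore $\sum_l\prod_{i\in S}\tau_{il}\le9\kappa$ for every nonempty set $S$ of workers. Expanding the products,
$$\sum_lE\psi(\lambda X_l)=\sum_{S\ne\emptyset}\ \sum_l\prod_{i\in S}\tau_{il}G_i\le9\kappa(e^{\lambda^2/2}-1).$$
Finally, $x\le e^{x-1}$ implies $e^x\le\frac e{e-1}(1+\psi(x))$. So
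$$\max_le^{\lambda X_l}\le\frac e{e-1}\Big(1+\sum_l\psi(\lambda X_l)\Big).$$
Take expectations and use $9e/(e-1)<16$. ∎

### A.2 Proof of Theorem 2

Let $0<\gamma<1$ and $\lambda>0$. By (1) and the inequalities of Markov and Hölder,
$$P(\hat y_j\ne k)\le e^{-2\lambda t}\Big(E\max_le^{\lambda X_l/\gamma}\Big)^\gamma\Big(Ee^{\lambda Y/(1-\gamma)}\Big)^{1-\gamma}.\tag{3}$$
By Lemma 7 and Hoeffding's lemma, this is at most
$$K^\gamma\exp\Big\{-2\lambda t+\frac{\lambda^2}{2\gamma(1-\gamma)}\Big\}.$$
If $2t^2>\ln K$, take $\gamma=\frac12-\frac{\ln K}{4t^2}$ and $\lambda=2\gamma(1-\gamma)t$. The bound becomes $e^{-2\gamma^2t^2}=\phi_K(t)$, and expanding the square gives $\phi_K(t)\le\sqrt Ke^{-t^2/2}$. If $2t^2\le\ln K$, then $\phi_K(t)=1\le\sqrt Ke^{-t^2/2}$.

For the second inequality, subtract from each $f_i(\cdot,h)$ the midpoint of its range. Statements (1) and (3) remain valid. Now $X_l$ and $Y$ are sums of terms $\zeta_i-E\zeta_i$, where $|\zeta_i|\le\rho_i$ and $\zeta_i=0$ when $Z_i=0$. For $0<\mu<3\Gamma/b$,
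$$\ln Ee^{\mu(\zeta_i-E\zeta_i)}\le E\psi(\mu\zeta_i)\le\frac{q_{ij}\mu^2\rho_i^2}{2(1-\mu b/(3\Gamma))}.$$
Apply (3) with $\gamma=\frac12$ and $2\lambda=\mu=t/(\bar\sigma^2+bt/(3\Gamma))$, bounding the maximum by the sum. ∎

### A.3 Proof of Theorem 1

(1) The condition $t\ge t_\epsilon$ is equivalent to $\phi_K(t)\le\epsilon$. The error indicators of the items are independent. By Theorem 2, their average has mean $m\le\phi_K(t)$. Hoeffding (1963, Theorem 1) then gives
$$P(\mathrm{ER}>\epsilon)\le e^{-ND(\epsilon\|m)}\le e^{-ND(\epsilon\|\phi_K(t))}.$$

(2) Define $u>0$ by $\bar\Phi(u)=4\epsilon$, and let $t'=\frac12(u+\sqrt{u^2+z^2})$. Then $\Psi_\kappa(t')=4\epsilon$. Section B.3 gives a model with independent, identically distributed items, margin at least $t'$, and error probability above $\epsilon$. The law of large numbers yields $P(\mathrm{ER}>\epsilon)\to1$.

Put $a=\sqrt{2\ln(1/\epsilon)}$, so that $t_\epsilon=\frac12(a+\sqrt{a^2+2\ln K})$. The normal tail estimate gives $a^2-u^2\le C\ln(2+a)$ and $2\ln K-z^2\le C\ln(2+z)$. Hence
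$$t_\epsilon-t'\le C\,\frac{\ln(2+a)}{a}+C\,\frac{\ln(2+z)}{a+z}.$$
This tends to $0$ as $\epsilon\to0$, uniformly in $z$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Preparatory lemmas

**Lemma 8.** *There is a universal $R\ge1$ with the following property. Let $S$ be a finite sum of independent centered vectors in $[-1,1]^2$. Let $\Sigma$ be its covariance matrix and $J=\det(I+\Sigma)^{-1/2}$. Then:*

*(1) $S$ falls in any given unit square with probability at most $CJ$;*

*(2) $P(\|S\|_\infty\le R)\ge cJ$.*

*Proof.* Let $\varepsilon>0$ be small. For $\zeta\in[-1,1]^2$, put $q(\zeta)=\varepsilon^2\zeta^\top\Sigma\zeta$ and $\chi(\zeta)=Ee^{\mathrm i\varepsilon\langle\zeta,S\rangle}$. Taylor expansion of each factor gives $\chi=\exp\{-\frac q2(1+O(\varepsilon))\}$. Hence
$$|\chi-e^{-q/2}|\le C\varepsilon e^{-q/4}.\tag{4}$$
Let $J_\varepsilon=\int_{[-1,1]^2}e^{-q/4}$. For fixed $\varepsilon$, diagonalizing $\Sigma$ shows that $J_\varepsilon\asymp J$.

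Let $g(x)=\cos(\pi x)\mathbf 1\{|x|\le\frac12\}$ and $h=2g*g\ge0$. On $[-1,1]$,
$$h(x)=(1-|x|)\cos\pi x+\pi^{-1}\sin\pi|x|,\qquad h''+\pi^2h=2\pi\sin\pi|x|\ge0.$$
The function $h$ vanishes outside $[-1,1]$, is positive on $(-1,1)$, and is twice continuously differentiable. Set
$$k_0=h\otimes h,\qquad k_1=\nabla^2k_0+3\pi^2k_0\ \ge\ \pi^2k_0.$$
The Fourier transform $\hat k_0$ is nonnegative and bounded, and it is at least $c$ near the origin. Also
$$\hat k_1(x)=(3\pi^2-|x|^2)\hat k_0(x)\le C\mathbf 1\{|x|\le6\}.$$

For (1), let $x_0$ be the center of the square. Its probability is at most $CE\hat k_0(\varepsilon(S-x_0))\le C\int k_0|\chi|\le CJ_\varepsilon$.

For (2), (4) gives
$$CP(|\varepsilon S|\le6)\ge\int k_1\chi\ge c\int_{[-1/2,1/2]^2}e^{-q/2}-C\varepsilon J_\varepsilon\ge(c/4-C\varepsilon)J_\varepsilon.$$
The constants in this line do not depend on $\varepsilon$. Fix $\varepsilon$ small enough and take $R=6/\varepsilon$. ∎

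For a standard sum $X$ and $v>0$, define its *deficit* in Hoeffding's lemma by
$$\Delta(X,v)=\tfrac12-v^{-2}\ln Ee^{vX}\ge0.$$
Write $P_s$, $E_s$ and $\operatorname{Var}_s$ for the law with density proportional to $e^{sX}$. The answers remain independent under this law. The next lemma shows that a small deficit forces nearly maximal variance.

**Lemma 9.** *Let $X,Y$ be standard sums and $0<u\le v$. Put $\Delta_X=\Delta(X,v)$ and $\Delta_Y=\Delta(Y,u)$.*

*(1) $\sum_i\rho_i^2\min\{1,v^2\rho_i^2\}\le C\Delta_X$. In particular, $\max_i\rho_i^2\le v^{-2}+C\Delta_X$.*

*(2) For $0\le s\le v$,*
$$1-C\Delta_X\le\operatorname{Var}_sX\le1,\qquad 1-C(\Delta_X+\Delta_Y)\le\operatorname{Var}_sY\le1.$$

*Proof.* Write the $i$-th term of $Y$ as $\rho_i(\eta-E\eta)$ with $|\eta|\le1$. Tilt the law of $Z_i$ by $e^{\theta u\rho_i\eta}$. Let $m(\theta)$ and $1-g(\theta)$ be the resulting mean and variance of $\eta$. Then $g(\theta)$ is the sum of $m(\theta)^2$ and the tilted mean of $1-\eta^2$, and $m'=u\rho_i(1-g)$. Taylor's formula gives
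$$\Delta_Y=\sum_i\rho_i^2I_i,\qquad I_i=\int_0^1(1-\theta)g(\theta)\,d\theta.$$

Since $\int_0^{1/2}g\le2I_i$, there are $\theta_1\in[0,\frac18]$ and $\theta_2\in[\frac38,\frac12]$ at which $g\le16I_i$. Hence
$$8\sqrt{I_i}\ge m(\theta_2)-m(\theta_1)\ge u\rho_i(\tfrac14-2I_i).$$
It follows that $\min\{1,u^2\rho_i^2\}\le CI_i$. Taking $(Y,u)=(X,v)$ proves (1).

Suppose $v\rho_i\le1$. Relative to the $\theta_1$-tilted law, the law of $Z_i$ under $P_s$ has density between $e^{-4v\rho_i}$ and $e^{4v\rho_i}$. So $E_s(1-\eta^2)\le CI_i$ and $|E_s\eta|\le4\sqrt{I_i}+Cv\rho_i$. Therefore
$$0\le1-\operatorname{Var}_s\eta\le C\big(I_i+\min\{1,v^2\rho_i^2\}\big).$$
This is trivially true when $v\rho_i>1$. Multiply by $\rho_i^2$, sum over $i$, and use (1) to get the claim for $Y$. The claim for $X$ is the case $(Y,u)=(X,v)$. ∎

**Lemma 10.** *Let $X$ be a standard sum, $v\ge1$ and $\delta=v^2\Delta(X,v)$. For every real $x$,*
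$$P(X\ge v+x)\le Cv^{-1}e^{-v^2/2-vx-\delta/2}.$$

*Proof.* By Lemma 9, we can choose $A=C\sqrt{1+\delta}$ so that
$$A\ge\max\{1,\,2v\max_i\rho_i\},\qquad A^2+v^2\operatorname{Var}_vX\ge v^2.\tag{5}$$
Apply Lemma 8(1) under $P_v$ to the centered version of $(vX/A,0)$. It shows that $vX$ falls in any given unit interval with $P_v$-probability at most $CA/v$. Thus
$$P(X\ge v+x)=e^{v^2/2-\delta}E_v[e^{-vX};X\ge v+x]\le e^{-v^2/2-vx-\delta}\sum_{m\ge0}e^{-m}\,\frac{CA}v.$$
It remains to note that $Ae^{-\delta/2}\le C$. ∎

The next lemma is the main step. It gains a second polynomial factor from the restriction on $Y$.

**Lemma 11.** *There is a universal $c_0>0$ with the following property. Let $X,Y$ be standard sums and $1\le u\le v$. Put $z=\sqrt{v^2-u^2}$ and $\omega=z^2/v^2$. If $\Delta(Y,u)\le c_0\omega$, then*
$$P(X+Y\ge u+v,\ Y\le u)\le\frac{Ce^{-v^2/2}}{v(1+z)}.$$

*Proof.* Call the event $F$. It implies $X\ge v$. If $z\le3$ or $\Delta(X,v)>c_0\omega$, Lemma 10 gives the result. So assume that $z>3$ and $\Delta(X,v)\le c_0\omega$.

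Below, $C_*$ denotes constants that do not depend on $c_0$, and we take $c_0$ small relative to them. Lemma 9 gives, for $0\le s\le v$,
$$\operatorname{Var}_sX,\ \operatorname{Var}_sY\in[1-C_*c_0\omega,\,1]\subseteq[\tfrac34,1],\qquad\sum_{i:\,v\rho_i>1}\rho_i^2\le C_*c_0\omega,\qquad\max_i\rho_i^2\le\tfrac14.\tag{6}$$

Take $\delta$ and $A$ as in Lemma 10 and (5). For integers $m\ge0$, let $F_m=F\cap\{m\le v(X-v)<m+1\}$. Tilting gives
$$P(F)\le e^{-v^2/2-\delta}\sum_me^{-m}P_v(F_m).$$
Since $A^2e^{-\delta}\le C$, it suffices to show that
$$P_v(F_m)\le\frac{C(m+1)A^2}{vz}.\tag{7}$$
Let $d_\pm=\operatorname{Var}_v(X\pm Y)$. By (6), $d_++d_-\ge3$.

*Case 1: $\min\{d_+,d_-\}\ge c_0\omega$.* The covariance matrix of $(X,Y)$ under $P_v$ has determinant
$$\tfrac14\big[d_+d_--(\operatorname{Var}_vX-\operatorname{Var}_vY)^2\big]\ge\tfrac14\big[c_0\omega-(C_*c_0\omega)^2\big]\ge\tfrac18c_0\omega.$$
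Apply Lemma 8(1) to the centered version of $(vX,vY)/A$. It shows that $(vX,vY)$ falls in any given unit square with probability at most $CA^2/(v^2\sqrt\omega)=CA^2/(vz)$. On $F_m$ we have $0\le v(u-Y)<m+1$, so $m+1$ unit squares cover all possibilities. This proves (7).

*Case 2: $\operatorname{Var}_vT<c_0\omega$ for $T=X+Y$ or for $T=X-Y$.* With either sign, $T\ge v-u\ge\omega v/2$ on $F$.

We first bound $E_vT$. If $v\rho_i\le1$, the law of $Z_i$ under $P_s$ has density at most $e^2$ relative to its law under $P_v$. Every other worker contributes at most $4\rho_i^2$ to the variance of $T$. So (6) gives $\operatorname{Var}_sT\le C_*c_0\omega$ for $0\le s\le v$. Therefore
$$\frac d{ds}E_sT=\operatorname{Cov}_s(T,X)=\tfrac12(\operatorname{Var}_sT+\operatorname{Var}_sX-\operatorname{Var}_sY)\le C_*c_0\omega\le\frac\omega4.$$
As $E_0T=0$, we get $T-E_vT\ge\omega v/4$ on $F$.

By (6), the workers can be split greedily into two groups that each contribute at least $\frac14$ to $\operatorname{Var}_vX$. On $F$, one group contributes at least $\omega v/8$ to $T-E_vT$. For a given group, Chebyshev's inequality bounds the probability of this by $64c_0/z^2$.

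Condition on the answers of that group and apply Lemma 8(1) to the other group. The conditional probability that $m\le v(X-v)<m+1$ is at most $CA/v$. Hence $P_v(F_m)\le CA/(vz^2)$, which implies (7). ∎

### B.2 The upper bound

Put
$$u=t-\frac{z^2}{4t},\qquad v=t+\frac{z^2}{4t},$$
so that $u+v=2t$, $v^2-u^2=z^2$ and $\Psi_\kappa(t)=\bar\Phi(u)$. The bound is trivial for $u\le1$, so assume $u>1$.

**Step 1: the true class.** Let $\delta_Y=u^2\Delta(Y,u)$ and $u'=u-\delta_Y/(2u)$. Lemma 10 gives
$$P(Y\ge u')\le Cu^{-1}e^{-u^2/2}\le C\bar\Phi(u).$$
By (1), it remains to treat the events $B_l=\{X_l+Y\ge u+v,\ Y<u'\}$. We claim that
$$P(B_l)\le C\operatorname{Var}(X_l)\,\frac{e^{-v^2/2}}{u(1+z)}.\tag{8}$$

**Step 2: rivals with $\operatorname{Var}X_l\ge\frac12$.** If $\Delta(Y,u)\le c_0z^2/v^2$, then (8) follows from Lemma 11.

Otherwise $\delta_Y>c_0(uz/v)^2$. On $B_l$ we have $X_l\ge v+\delta_Y/(2u)$, so Lemma 10 gives
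$$P(B_l)\le\frac{Ce^{-v^2/2-\delta_Y/2}}{v}\le\frac{Ce^{-v^2/2}}{v(1+uz/v)}\le\frac{Ce^{-v^2/2}}{u(1+z)}.$$

**Step 3: rivals with $V:=\operatorname{Var}X_l<\frac12$.** Here we use only $B_l\subseteq\{X_l\ge v\}$. Lemma 9(2) at $s=0$ gives $\Delta(X_l,v)\ge c$. If $V>e^{-2v}$, then
$$P(X_l\ge v)\le e^{-v^2/2-cv^2}\le Ve^{2v-cv^2}e^{-v^2/2}.$$
Suppose instead that $V\le e^{-2v}$. Each term of $X_l$ is at most $2$, so
$$Ee^{vX_l}\le\exp\{V\psi(2v)/4\}\le1+Ve^{2v}.$$
Hence
$$P(X_l\ge v)\le\frac{E\psi(vX_l)}{\psi(v^2)}\le CVe^{2v-v^2}.$$
Both bounds are at most $CVv^{-2}e^{-v^2/2}$. Since $u(1+z)\le2v^2$, this proves (8).

**Step 4: summation.** By (2) and (8),
$$\sum_{l\ne k}P(B_l)\le C\kappa\,\frac{e^{-z^2/2}}{1+z}\cdot\frac{e^{-u^2/2}}{u}\le C\kappa\,\bar\Phi(z)\bar\Phi(u)\le C\bar\Phi(u).\qquad∎$$

### B.3 The lower bound

Keep $u$ and $v$ as above, with no restriction on $u$, and put $p=t/v\in(0,1]$. All $q_{ij}$ equal $1$, all shifts are $0$, and the prior is concentrated on class $1$.

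**Noisy workers.** For each nonempty $T\subseteq\{2,\dots,\kappa+1\}$, take $n$ workers with weight
$$r_T=\big(p^{|T|}(1-p)^{\kappa-|T|}/n\big)^{1/2}.$$
Whatever the true label, each answers $1$ or $2$ with equal probability. Answer $2$ gives score $r_T$ to the classes in $T$. Answer $1$ gives score $r_T$ to the classes in $\{1,\dots,\kappa+1\}\setminus T$. All other scores are $0$. The squared weights sum to at most $1$.

**Perfect workers.** Add $n'$ workers who always answer correctly. Their answer $h$ gives score $d_h/n'$ to class $h$ only. Set $d_1=t+1/n$. For $h\ne1$, let $d_h$ be $d_1$ plus the total weight of the noisy workers.

The rule is $\kappa$-sparse. Every true class has an expected lead of at least $d_1$ over every rival. For $n'$ large we have $\Gamma\le1+1/(nt)$, so the margin is at least $t$.

The noisy contribution to $(s_l-s_1)_{2\le l\le\kappa+1}$ has mean $0$, variances $p$ and covariances $p^2$. As $n\to\infty$, the central limit theorem shows that it converges in law to
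$$\big(pG+\sqrt{p(1-p)}\,G_l\big)_l,$$
where $G$ and the $G_l$ are independent standard normal variables. We have $\sqrt{p(1-p)}=z/(2v)$, and therefore $pu+\sqrt{p(1-p)}\,z=t$. The limit inferior of the error probability is thus at least
$$P(G>u)\,P\Big(\max_lG_l>z\Big)=\bar\Phi(u)\Big[1-\Big(\frac\kappa{\kappa+1}\Big)^\kappa\Big]\ge\tfrac12\bar\Phi(u).\qquad∎$$

## Appendix C. Proofs of Theorem 4 and Corollary 6

### C.1 A variance inequality

**Lemma 12.** *Suppose the rule is $\kappa$-sparse and the answers are independent, with any laws. For arbitrary functions $g_l$,*
$$\operatorname{Var}\sum_lg_l(s_l)\le2\kappa\sum_l\operatorname{Var}g_l(s_l).$$

*Proof.* Fix $Z_1,\dots,Z_{i-1}$ and put $G_l(Z_i)=E[g_l(s_l)\mid Z_1,\dots,Z_i]$. This depends on $Z_i$ only through $f_i(l,Z_i)$. So if $Z_i'$ is an independent copy of $Z_i$, at most $2\kappa$ of the differences $G_l(Z_i)-G_l(Z_i')$ are nonzero. By the Cauchy–Schwarz inequality,
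$$\operatorname{Var}\sum_lG_l(Z_i)=\tfrac12E\Big(\sum_l\big[G_l(Z_i)-G_l(Z_i')\big]\Big)^2\le2\kappa\sum_l\operatorname{Var}G_l(Z_i).$$
Average over $Z_1,\dots,Z_{i-1}$ and sum over $i$, using the orthogonality of martingale increments. ∎

### C.2 Proof of Theorem 4

For any $x$, an error implies that $s_k\le x$, or that $s_l\ge\max\{s_k,x\}$ for some $l\ne k$. Markov's inequality gives the upper bound.

For the lower bound, rescale the scores so that $\tau=1$. Each worker's contribution to each score then has range at most $1$. Put $H=\ln(4L/U)$. Taking $x$ large shows that $U\le1$, so $\Lambda\ge H>2$.

**Step 1: a balanced threshold.** The functions $\alpha$ and $\sum_l\beta_l$ are upper semicontinuous. So the sets $\{\alpha\ge U/2\}$ and $\{\sum_l\beta_l\ge U/2\}$ are closed, and they cover $\mathbb R$. Both are nonempty, because $\alpha=1$ for large $x$ and $\alpha=0$ for small $x$. By connectedness they share a point $x$, which we fix.

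Keep only the rivals with $\beta_l=\beta_l(x)\ge e^{-H}$. Their $\beta_l$ sum to at least $U/4$.

**Step 2: one tilt for each rival.** Let $R$ be as in Lemma 8. For each remaining $l$, minimize over $\theta,\mu\ge0$ the left side of
$$E\exp\{\theta(s_l-s_k+2R+1)+\mu(s_l-x+R)\}\ \ge\ \beta_le^{(2R+1)\theta+R\mu}.\tag{9}$$
This inequality shows that the minimum $F_l$ is attained at some $(\theta_l,\mu_l)$. It also gives $e^{-H}\le F_l\le1$ and $\theta_l\le H$.

Let $P_l$ be the corresponding tilted law, and let $(u_l,v_l)$ be the mean of $(s_k,s_l)$ under it. The optimality conditions are:

- $v_l-u_l+2R+1\ge0$, with equality if $\theta_l>0$;
- $v_l-x+R\ge0$, with equality if $\mu_l>0$.

In particular, $\theta_l>0$ implies $u_l\ge x+R+1$. The exponent in (9) has mean zero under $P_l$. So, with $\lambda_l=\theta_l+\mu_l$,
$$\frac{dP_l}{dP}=F_l^{-1}e^{\lambda_l(s_l-v_l)-\theta_l(s_k-u_l)},\qquad \mathrm{KL}(P_l\|P)=-\ln F_l\le H.\tag{10}$$

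We use the entropy inequality $E_lT\le\mathrm{KL}(P_l\|P)+\ln Ee^T$. Let $\xi_i$ be the $P$-centered terms of $s_k$, or those of $s_l$. Since $|\xi_i|\le1$, we have $\ln Ee^{\pm\sum\xi_i}\le\sigma^2$ and $\ln Ee^{\sum\xi_i^2}\le2\sigma^2$. Hence
$$|u_l-Es_k|\le\Lambda,\qquad\operatorname{Var}_ls_k\le2\Lambda,\qquad\operatorname{Var}_ls_l\le2\Lambda.\tag{11}$$
Let $B_l=\{|s_k-u_l|\le R,\ |s_l-v_l|\le R\}$. Lemma 8(2) gives $P_l(B_l)\ge c/\Lambda$. On $B_l$ we have $s_l\ge s_k-4R-1$.

**Step 3: a common tilt.** The pair $(\lfloor u_l\rfloor,\lfloor\Lambda\theta_l\rfloor/\Lambda)$ takes at most $8\Lambda^3$ values. So some value $(u_0,\theta_0)$ is shared by a set $\mathcal G$ of rivals with $\sum_{l\in\mathcal G}\beta_l\ge U/(32\Lambda^3)$.

Define a measure $Q$ by $dQ=e^{\theta_0(u_0-R-s_k)}dP$, and let $m$ be its total mass. If $\theta_0=0$, then $m=1$. If $\theta_0>0$, then $u_0-R\ge x$, so $m\ge\alpha(x)$. In both cases $m\ge U/2$.

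The answers are independent under $Q/m$. Moreover $dQ/dP\le1$ on $B=\bigcup_{l\in\mathcal G}B_l$.

**Step 4: the second moment.** For $l\in\mathcal G$, put $g_l=\min\{1,e^{\lambda_l(s_l-v_l-R)}\}$. By (10),
$$e^{\lambda_l(s_l-v_l-R)}\,dQ=\gamma_l\,e^{(\theta_l-\theta_0)(s_k-u_l)}\,dP_l,\qquad\gamma_l=F_le^{-\lambda_lR-\theta_0(u_l-u_0+R)}.$$
Inequality (9) gives $\gamma_l\ge\beta_l$. Since $0\le\theta_l-\theta_0\le1/\Lambda$, (11) yields
$$\int g_l\,dQ\le e^{2/\Lambda}\gamma_l\le C\gamma_l,\qquad\int_{B_l}g_l\,dQ\ge e^{-R}\gamma_lP_l(B_l)\ge\frac{c\gamma_l}{\Lambda}.$$

Let $V=\sum_{l\in\mathcal G}g_l$ and $S=\sum_{l\in\mathcal G}\gamma_l$. Apply Lemma 12 under $Q/m$ and use $g_l^2\le g_l$. This gives $\int V^2dQ\le C(\kappa S+S^2/m)$. By the Cauchy–Schwarz inequality,
$$P(B)\ge Q(B)\ge\frac{(\int_BV\,dQ)^2}{\int V^2\,dQ}\ge\frac c{\Lambda^2}\min\Big\{\frac S\kappa,\,m\Big\}\ge\frac{cU}{\kappa\Lambda^5}.$$
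On $B$, some rival satisfies $s_l>s_k-(4R+2)$. ∎

### C.3 Proof of Corollary 6

The upper bound is part of Theorem 4. It shows that $U>0$, because $e_{\rm MAP}>0$. For the lower bound we use Theorem 4 with $\kappa=1$, and again write $H=\ln(4L/U)$.

**Step 1: removing the slack.** Let $\ell_k$ be the likelihood of an answer vector under class $k$. Then $s_l-s_k=\ln(\ell_l/\ell_k)$. Treating the largest likelihood separately gives
$$\sum_k\ell_k\,\mathbf 1\Big\{\max_{l\ne k}\ell_l>e^{-C\tau}\ell_k\Big\}\le(1+e^{C\tau})\Big(\sum_k\ell_k-\max_k\ell_k\Big).$$
Sum over all answer vectors and divide by $L$. By Theorem 4,
$$\frac{cU}{\Lambda^5}\le(1+e^{C\tau})\,e_{\rm MAP}.$$

**Step 2: bounding $\Lambda$.** For $l\ne k$,
$$Ee^{(s_l-s_k)/2}=\prod_i\big[1-q_i(\sqrt{w_i}-\sqrt{\bar w_i})^2\big].$$
Since $U$ is at most $L$ times this product, $\sum_iq_i(\sqrt{w_i}-\sqrt{\bar w_i})^2\le H$. Also
$$(\sqrt{w_i}-\sqrt{\bar w_i})^2=\max\{w_i,\bar w_i\}\,(1-e^{-|\nu_i|/2})^2\ge c\max\{w_i,\bar w_i\}\,\frac{\nu_i^2}{\tau^2}.$$
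Hence $\sigma^2\le\sum_iq_i\nu_i^2\max\{w_i,\bar w_i\}\le C\tau^2H$, and so $\Lambda\le CH$. Substituting this in Step 1 and using $\tau\ge1$ completes the proof. ∎
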